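# How Many Balls Does the Most Likely Allocation Use? Sharp Bounds for Tables with Constrained Margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a count vector is inferred by maximizing the generalized relative entropy, its sum is part of the answer, and can fall short of the largest sum that the constraints allow. We determine the worst shortfall for $k$-way tables with forbidden cells and with bounds on their one-way margins. If all permitted cells have the same number $\mu\geqslant1$ of bins, the inferred sum is at least $2/(2k-1)$ of the largest one, so two thirds for matrices, and this is best possible for every fixed $\mu$. For tables of side $N\to\infty$ with $\mu=N^\gamma$, we find the best fraction for all $\gamma$ outside an explicit sequence of jump points. For matrices it is a staircase $2/3,3/4,4/5,\dots$. For $k\geqslant3$, infinitely many steps accumulate at $\gamma=1/(k-2)$ and are followed by the curve $(\gamma+1)/(\gamma+k)$. For matrices we also resolve the jumps. Finally, if $k\geqslant3$ or $\mu\geqslant2$, the average admissible allocation has at least $2/(2k-1)$ times as many balls as the largest one, in problems of every size.

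# 1 Introduction

Oikonomou introduced a generalized entropy for count vectors in [Oik17], and a generalized relative entropy $G(x\|\mu)$ in [Oik24]. Maximizing it, the MAXGRENT method, finds the vector around which allocations of balls to bins concentrate when the number of balls is not specified. Both papers stress, by a small example, that the sum $s^*$ of this vector can be less than the largest feasible sum $s_2$, even though $G$ increases with every element of $x$ when $\mu\geqslant1$. Here we ask *how much less it can be*. In an origin–destination problem, this is asking how much of the available capacity the method may declare to be idle.

We answer the question for tables whose one-way margins are constrained and some of whose cells are forbidden. The setting is described in §2. Theorem 3.1 gives the exact worst value of $s^*/s_2$ over tables of all sizes, for any range of priors $\geqslant1$. For matrices with equal numbers of bins in all cells it is $2/3$, and no fixed number of bins improves it. In §4 we let this number grow as a power of the side of the table. Theorem 4.3 shows that the guarantee then improves *in steps*, and that for tables with three or more axes the steps end in a smooth curve. §5 describes the transitions between the steps for matrices. In §6 we leave the continuous problem and bound the average number of balls over the actual allocations, without scaling or tolerances. §7 gives examples.

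Most likely matrices were studied in [Oik12], and [Oik17] computes $s^*$ for a problem with three cells. We know of only two general bounds on $s^*/s_2$, both immediate. The maximality of the solution gives $1/k$. Proposition 2.2(8) of [Oik24] gives $\ln(\min_e\mu_e)/\ln\sum_e\mu_e$, the usual kind of estimate for a linear program with an entropic penalty. (The finer estimates of [Wee18] for such programs depend on the data.) For a matrix of side $N$ with $N^{1/2}$ bins per cell these bounds guarantee $1/2$ and $1/5$, whereas the asymptotically correct value is $2/3$.

Several of our tools come from matching theory. The fractions $(L+1)/(L+2)$ arise there from the absence of short augmenting paths [HK73], and we use the layering of shortest paths from [Din70], [HK73]. Comparing two packings through a bipartite graph is standard in local search [HS89]. Complete blocks joined by matchings are familiar hard instances for greedy algorithms [DF91], [PS12]. That a polynomially large weight per edge makes a random matching nearly maximum goes back to [SH88] and [JS89]. What is new here is the determination of which augmentations the entropy suppresses, uniformly in the data, and the sharp constants that result.

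# 2 Tables with constrained margins

**Terminology.** A *table* with $k\geqslant2$ axes and side $N\geqslant2$ is a set $E\subseteq\{1,\dots,N\}^k$ of $m\geqslant2$ permitted *cells*. Each cell $e$ is one column of the array of bins in [Oik24], and has $\mu_e\geqslant1$ bins; we allow real $\mu_e$. The prior is *flat* if all $\mu_e$ equal one number, also denoted $\mu$. A *slice* is obtained by fixing one of the $k$ indices. The words 'row' and 'column' are reserved for the slices of a matrix, $k=2$.

**Notation.** We write $v\in e$ if the cell $e$ lies in the slice $v$. For a vector $x$ on the cells and a vector $y$ on the slices,
$$|x|=\sum_e x_e,\qquad x(v)=\sum_{e\ni v}x_e,\qquad y(e)=\sum_{v\in e}y_v .$$
A falling factorial is denoted $(n)_i$, and $t^+=\max(t,0)$.

## 2.1 The problem

The number of realizations of a count vector $\nu$, and the generalized relative entropy of a real vector $x\geqslant0$, are
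$$\#_\mu\nu=|\nu|!\prod_e\frac{\mu_e^{\nu_e}}{\nu_e!},\qquad G(x\|\mu)=\sum_e x_e\ln\frac{\mu_e|x|}{x_e}. \tag{2.1}$$
A *problem* consists of a table, a prior, and a polytope
$$\mathcal C=\{x\in\mathbb R_+^E : d_v^-\leqslant x(v)\leqslant d_v^+\text{ for every slice }v\}. \tag{2.2}$$
Equalities are allowed. As in [Oik24], cells forced to 0 are removed, so $\mathcal C$ contains a positive vector. Let $x^*$ maximize $G$ over $\mathcal C$, let $x^\circ$ maximize the sum, and put $s^*=|x^*|$, $s_2=|x^\circ|$. Our subject is
$$\rho_k(N;\mu_-,\mu_+)\triangleq\inf s^*/s_2,$$
taken over all problems with $k$ axes, side $N$, and $1\leqslant\mu_-\leqslant\mu_e\leqslant\mu_+$. For flat priors we write $\rho_k(N;\mu)$. Scaling the data does not change $s^*/s_2$.

**Example 2.1.** The basic example of [Oik17], [Oik24] has $\mu=1$, $x_r+x_g=4$ and $x_g+x_b\leqslant6$. This is a $2\times2$ matrix with one forbidden cell, with $x_g$ where the constrained row and column meet. Here $s^*=5+\sqrt{13}\approx8.61$ and $s_2=10$.

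## 2.2 The form of the solution

The maximizer $x^*$ is unique ([Oik24], Lemma 2.6). It is positive, because $G$ has infinite slope when a zero element of a non-zero vector is raised. By the KKT conditions ([Oik24], eq. (2.8)), a positive $x^*\in\mathcal C$ with density $\chi=x^*/s^*$ is the maximizer iff there are $\theta_v>0$ such that
$$\chi_e=\mu_e\prod_{v\in e}\theta_v,\qquad \theta_v<1\Rightarrow x^*(v)=d_v^+,\qquad \theta_v>1\Rightarrow x^*(v)=d_v^- . \tag{2.3}$$
Call a slice *full* if $x^*(v)=d_v^+$. A slice that is not full has $\theta_v\geqslant1$. Since $\chi_e<1\leqslant\mu_e$, *every cell lies in a full slice*.

**Remark 2.2.** There is no positive lower bound for priors that are probability vectors. Take two cells with no common slice, $\mu=(\frac12,\frac12)$, and upper bounds $1$ and $d\geqslant1$. Every maximizer has sum $\leqslant2$, while $s_2=d+1$.

The proofs of the statements that follow are in the appendices.

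# 3 The worst case over all tables

Put $\kappa\triangleq\mu_+/\mu_-^k$, and let $P_0\in(0,1)$ be the root of $\kappa(P/k)^k=1-P$.

**Theorem 3.1.** *For $k\geqslant2$ and $1\leqslant\mu_-\leqslant\mu_+$,*
$$\inf_N\rho_k(N;\mu_-,\mu_+)=\min\left\{\frac{2}{2k-1},\ \frac1{k-(k-1)P_0}\right\}.$$
*The value is $2/(2k-1)$ iff $\kappa\leqslant\frac{2k-3}{2k-2}\big(2k(k-1)\big)^k$, in particular for every flat prior. For matrices it is*
$$\min\left\{\frac23,\ \frac12+\frac1{2\sqrt{1+\kappa}}\right\},$$
*which equals $2/3$ iff $\mu_+\leqslant8\mu_-^2$.*

For matrices the second term is attained by the table of Example 2.1, with suitable data and prior. So that table is the worst one for very uneven priors, but not for flat ones.

# 4 Large priors: a staircase

With a flat prior $G(x\|\mu)=G(x\|1)+|x|\ln\mu$, so adding bins rewards large sums. By Theorem 3.1 this helps in the worst case only if $\mu$ grows with $N$.

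We need a way of comparing two count vectors $\nu,\nu^\circ$. Set aside the $w=\sum_e\min(\nu_e,\nu^\circ_e)$ balls that they share. Call the remaining balls of $\nu$ *old*, and those of $\nu^\circ$ *new*. Within each slice $v$, pair as many old balls with new ones as possible; this leaves $(\nu^\circ(v)-\nu(v))^+$ new balls unpaired at $v$. The pairs are the edges of a multigraph on the balls, the *comparison graph*.

A connected component with $h$ old balls has at most $kh$ edges, hence at most $(k-1)h+1$ new balls. Call it *tight* if it has that many. It is then a tree, and each of its old balls is paired at all $k$ slices. If $t_h$ is the number of tight components with $h$ old balls,
$$|\nu^\circ|-w\leqslant(k-1)(|\nu|-w)+\sum_{h\geqslant0}t_h,\qquad \sum_h h\,t_h\leqslant|\nu|-w. \tag{4.1}$$
Thus a component can replace old balls at a rate above $k-1$ only if that rate is exactly $k-1+1/h$. This is the origin of the steps in the next two lemmas.

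**Lemma 4.1.** *For a flat prior $\mu\geqslant1$, let $R=\ln(\mu N^k)/\ln(\mu N)$. Then in every problem, and for every integer $L\geqslant1$,*
$$\frac{s_2}{s^*}\leqslant R+\frac{k\ln2}{\ln(\mu N)}\qquad\text{and}\qquad \frac{s_2}{s^*}\leqslant k-1+\frac1{L+1}+2^k(\mu N)^{R-(k-1+1/L)} .$$

**Lemma 4.2.** *Let $p,q,g$ be positive integers with $q<p\leqslant(k-1)q+1$ and $qg<N$. For every flat prior $\mu\geqslant1$ there is a problem with upper bounds only in which*
$$\frac{s_2}{s^*}\geqslant\frac pq\Big(1-p\,\mu g\,(\mu g^k)^{-q/p}\Big).$$

The two lemmas match, except at the jump points
$$\gamma_L\triangleq\frac{L-1}{(k-2)L+1},\qquad L=1,2,\dots$$

**Theorem 4.3.** *Fix $k\geqslant2$, and let $N\to\infty$ with flat priors $\mu\geqslant1$ such that $\ln\mu/\ln N\to\gamma<\infty$.*

1. *If $\gamma_L<\gamma<\gamma_{L+1}$, or if $L=1$ and $\gamma=0$, then*
$$\rho_k(N;\mu)\to\frac{L+1}{(k-1)(L+1)+1}.$$
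2. *If $k\geqslant3$ and $\gamma\geqslant1/(k-2)$, then*
$$\rho_k(N;\mu)\to\frac{\gamma+1}{\gamma+k}.$$

| $\gamma$, for $k=2$ | $\lim\rho_2$ | $\gamma$, for $k=3$ | $\lim\rho_3$ |
|---|---|---|---|
| $[0,1)$ | $2/3$ | $[0,1/3)$ | $2/5$ |
| $(1,2)$ | $3/4$ | $(1/3,1/2)$ | $3/7$ |
| $(2,3)$ | $4/5$ | $(1/2,3/5)$ | $4/9$ |
| $\cdots$ | $\cdots$ | $\cdots$ | $\cdots$ |
| | | $[1,\infty)$ | $(\gamma+1)/(\gamma+3)$ |

**Table 4.1.** The guaranteed fraction of $s_2$ with $N^\gamma$ bins per cell.

# 5 The transitions for matrices

For $k=2$ we can describe the jumps, and also drop the assumption that the prior is flat.

View a real vector $z$ on the cells as a flow. A cell with $z_e>0$ is a *forward* arc from its row to its column, a cell with $z_e<0$ is a *backward* arc from its column to its row, and each carries $|z_e|$. A slice is *open* if $z(v)>0$. An *augmenting path of order $\ell$* is a simple directed path from an open row to an open column, with arcs $f_0,b_1,f_1,\dots,b_\ell,f_\ell$ that are alternately forward and backward. It is determined by $(f_0,\dots,f_\ell)$. Put
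$$D_1=1,\qquad D_\ell=\Big(\frac N{\ell-1}\Big)^{\ell-1}\ \ (\ell\geqslant2),\qquad \kappa_\ell=D_\ell\,\frac{\mu_+^{\ell}}{\mu_-^{\ell+1}}.$$

**Lemma 5.1.** *For every $z$ there are numbers $F_\ell\geqslant0$, integral if $z$ is, and sets $\mathcal T_\ell$ of augmenting paths of order $\ell$, such that*

1. $\sum_{\ell\geqslant0}F_\ell\geqslant\sum_ez_e$ *and* $\sum_\ell \ell F_\ell\leqslant\sum_e(-z_e)^+$.
2. $F_0\leqslant\sum_e\min(z_e,z(u),z(v))^+$, *where $u,v$ are the row and column of $e$.*
3. *No cell occurs at two different positions in the paths of $\mathcal T_\ell$, and for $\ell\geqslant1$*
$$F_\ell^{\,\ell}\leqslant D_\ell\sum_{\tau\in\mathcal T_\ell}\prod_{i=1}^\ell|z_{b_i}| .$$

Let $\alpha_\ell\in(0,1/\ell)$ be the root of
$$\alpha^\ell=\kappa_\ell\Big(\frac{1-\ell\alpha}{\ell+1}\Big)^{\ell+1}. \tag{5.1}$$

**Theorem 5.2.** *As $N\to\infty$, uniformly in $1\leqslant\mu_-\leqslant\mu_+$,*
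$$\frac1{\rho_2(N;\mu_-,\mu_+)}=1+\max_{\ell\geqslant1}\alpha_\ell+o(1).$$

By (5.1), $\alpha_L\leqslant1/(L+1)$ iff $\kappa_L\leqslant(L+1)^{L+2}$. So take a flat prior $\mu=\beta N^{L-1}$ with $L\geqslant2$. As $\beta$ increases from 0, the limit of $\rho_2$ rises continuously from $L/(L+1)$, reaches $(L+1)/(L+2)$ at
$$\beta=(L-1)^{-(L-1)}(L+1)^{-(L+2)},$$
and stays there. Asymptotically, it takes $N/81$ bins per cell to guarantee $3/4$, and $N^2/4096$ to guarantee $4/5$.

# 6 Problems of a given size

So far the results concern $x^*$, which describes the allocations when the data is scaled by a large factor. Now we count the allocations themselves. Let $\mathcal V$ be the set of count vectors in $\mathcal C$, assumed non-empty, and put
$$n^\circ=\max_{\nu\in\mathcal V}|\nu|,\qquad \bar n=\frac{\sum_{\nu\in\mathcal V}|\nu|\,\#_\mu\nu}{\sum_{\nu\in\mathcal V}\#_\mu\nu}.$$
[For a matrix with integral data, $n^\circ=s_2$ by total unimodularity.]

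**Theorem 6.1.**

1. *If $\mu_+\leqslant\mu_-^k$, and either $k\geqslant3$ or $\mu_-\geqslant2$, then $\bar n\geqslant\frac2{2k-1}\,n^\circ$.*
2. *If $k=2$, $\mu=1$, and all slices have $d_v^-=0$ and $d_v^+\geqslant1$, then $\bar n\geqslant\frac23(n^\circ-1)$.*
3. *If $k=2$ and $\mu_-^{L+1}\geqslant(L+2)^{2L}N^{L-1}\mu_+^L$ for an integer $L\geqslant1$, then $\bar n\geqslant\frac{L+1}{L+2}\,n^\circ$.*

With all upper bounds equal to 1, part 2 is a statement about bipartite graphs: a uniformly random *sequence* of disjoint edges has mean length at least $\frac23(n^\circ-1)$, where $n^\circ$ is the matching number. For comparison, building such a sequence greedily, one random edge at a time, has worst-case ratio $1/2$ over all graphs [DF91].

**Proposition 6.2.** *In a problem with upper bounds only, $\bar n/n^\circ\to s^*/s_2$ as the data is scaled by $c\to\infty$. Consequently, even for flat priors, none of the fractions in Theorem 6.1 can be increased, and for $L\geqslant2$ the exponent $L-1$ in part 3 cannot be decreased.*

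# 7 Examples

**Example 7.1.** Number the rows and columns of a matrix from 0 to 82. Permit the diagonal, and the cells $(i,0)$ and $(82,i)$ for $1\leqslant i\leqslant81$. Bound the rows and columns numbered 0 and 82 by 324, and all others by 4. A diagonal matrix meets all the bounds, so $s_2=972$. With $\mu=1$ the MAXGRENT solution is
$$x^*_{0,0}=x^*_{82,82}=81,\qquad x^*_{i,i}=1,\qquad x^*_{i,0}=x^*_{82,i}=3\qquad(1\leqslant i\leqslant81),$$
and $s^*=729=\frac34s_2$. To verify (2.3), take $\theta=1$ on row 0 and column 82, $\theta=1/9$ on column 0 and row 82, and $\theta=1/27$ elsewhere.

This is the case $\ell=2$ of the family in the proof of Theorem 5.2. Table 7.1 shows how slowly that family approaches $2/3$.

| $N$ | 3 | 83 | 542 | 97202 |
|---|---|---|---|---|
| $s^*/s_2$ | $8/9$ | $3/4$ | $5/7$ | $25/37$ |

**Table 7.1.** The pattern of Example 7.1 at other sizes, with $\mu=1$.

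# 8 Conclusion

For $k$-way tables with constrained one-way margins and a flat prior $\geqslant1$, MAXGRENT always uses a fixed fraction of the largest possible number of balls. We found that fraction, and how it improves when the number of bins grows with the table. Since $2/(2k-1)\to0$, no fraction is valid for all linear constraints. For $k\geqslant3$ we have not determined what happens at the jump points $\gamma_2,\gamma_3,\dots$, or for growing priors that are not flat. Nor have we optimized the constant $(L+2)^{2L}$ in Theorem 6.1.

# Appendix A Proofs

**Proof of Theorem 3.1**

Let $A$ be the set of slices that are the only full slice of some cell. Put $y_v=1$ on $A$, $y_v=\frac12$ on the other full slices, and $y_v=0$ elsewhere. Every cell has a full slice, so $y(e)\geqslant1$. Also $x^\circ(v)\leqslant x^*(v)$ when $v$ is full. Hence
$$s_2\leqslant\sum_vy_vx^\circ(v)\leqslant\sum_vy_vx^*(v)=s^*\sum_e\chi_e\,y(e). \tag{A.1}$$
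Let $P$ be the total of $\chi$ over the cells with exactly one full slice, and $Q$ its total over the cells with all slices in $A$. On these two classes $y(e)$ equals $1$ and $k$ respectively, and on the other cells $y(e)\leqslant k-\frac12$. So
$$s_2/s^*\leqslant k-\tfrac12+\tfrac12Q-(k-\tfrac32)P. \tag{A.2}$$

By (2.3), a cell whose only full slice is $v$ has $\chi_e\geqslant\mu_-\theta_v$. Therefore $P\geqslant\mu_-\sum_{v\in A}\theta_v$. If $A_a$ is the part of $A$ on axis $a$, the AM–GM inequality gives
$$Q\leqslant\mu_+\prod_{a=1}^k\sum_{v\in A_a}\theta_v\leqslant\kappa(P/k)^k .$$
For $P\leqslant P_0$, putting this in (A.2) gives a convex function of $P$, which is largest at $0$ or at $P_0$. For $P\geqslant P_0$, putting $Q\leqslant1-P$ in (A.2) gives a decreasing function. Thus
$$s_2/s^*\leqslant\max\{k-\tfrac12,\ k-(k-1)P_0\}.$$

The first value is approached by Lemma 4.2 with $\mu=\mu_-$, $q=2$, $p=2k-1$ and $g\to\infty$.

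For the second take $N=2$. Permit the cell $(1,\dots,1)$, with prior $\mu_+$ and $\chi_e=1-P_0$, and the $k$ cells with exactly one index equal to 1, with prior $\mu_-$ and $\chi_e=P_0/k$. Bound the slices with index 1 above by $\chi(v)$, and the others by $k$. Then (2.3) holds for $x^*=\chi$, with $\theta_v=P_0/(k\mu_-)$ on the former slices and $\theta_v=1$ on the latter. Emptying the first cell and adding $1-P_0$ to each of the others is feasible, and gives the sum $k-(k-1)P_0$.

Finally, the first value is the maximum iff $P_0\geqslant1/(2k-2)$, which is the stated condition on $\kappa$. For $k=2$ we have $P_0=2/(1+\sqrt{1+\kappa})$. ∎

**Proof of Lemma 4.1**

Define $y$ by
$$y_v\ln(\mu N)=\ln\frac1{\theta_v}+\begin{cases}\ln\max(1,N\chi(v)),&v\text{ full},\\0,&\text{otherwise.}\end{cases}$$
Then $y_v\leqslant0$ if $v$ is not full. A cell $e$ has a full slice $v$, and $\chi_e\leqslant\chi(v)$, so
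$$y(e)\ln(\mu N)\geqslant\ln(\mu/\chi_e)+\ln(N\chi(v))\geqslant\ln(\mu N),$$
i.e. $y(e)\geqslant1$. By (2.3) and the definition of fullness, each of the two terms of $y_v$ has a non-positive product with $x^\circ(v)-x^*(v)$. So (A.1) holds for this $y$ too.

In the other direction, (2.3) gives
$$(\mu N)^{y(e)}\leqslant\frac{\mu N^k}{\chi_e}\prod_{v\in e}\max\big(\chi(v),1/N\big).$$
The numbers $\max(\chi(v),1/N)$ sum to at most 2 along each axis, and $\mu N^k=(\mu N)^R$. Therefore
$$\sum_e\chi_e\,(\mu N)^{y(e)-R}\leqslant2^k. \tag{A.3}$$
Jensen's inequality and (A.1) now give the first bound.

For the second, let $B$ be the set of cells with $y(e)\geqslant k-1+1/L$. By (A.3),
$$\sum_{e\in B}\chi_e\leqslant2^k(\mu N)^{R-(k-1+1/L)}.$$
Form the comparison graph of $\nu=\lfloor cx^*\rfloor$ and $\nu^\circ=\lfloor cx^\circ\rfloor$. At a full slice $\nu^\circ(v)-\nu(v)\leqslant m$, so at most $kNm$ components have a new ball that is unpaired at a full slice.

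Consider any other tight component, with $h\leqslant L$ old balls. Its old balls are paired at all their slices, and its new balls are unpaired only where $y_v\leqslant0$. Summing over its balls,
$$(k-1)h+1\leqslant\sum_{\text{new}}y(e)\leqslant\sum_{\text{old}}y(e).$$
Hence $h\geqslant1$, and one of its old balls lies in a cell of $B$. It follows that $\sum_{h\leqslant L}t_h\leqslant kNm+cs^*\sum_{e\in B}\chi_e$. By (4.1),
$$|\nu^\circ|\leqslant\Big(k-1+\frac1{L+1}\Big)|\nu|+kNm+cs^*\sum_{e\in B}\chi_e .$$
Divide by $cs^*$ and let $c\to\infty$. ∎

**Proof of Lemma 4.2**

Divide $(0,p)$ into $q$ equal open intervals $I_1,\dots,I_q$, and also into unit open intervals $K_1,\dots,K_p$. Call the non-empty intersections $I_i\cap K_j$ *pieces*. Each piece has length $\geqslant1/q$. An $I_i$ with more than $k$ pieces would have length $\geqslant k-1+2/q>p/q$, so each $I_i$ has at most $k$. Each $K_j$ has at most two, since $p/q>1$. Assign axes to the pieces cyclically, from left to right. Pieces of the same $I_i$, or of the same $K_j$, then have different axes.

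On each axis, reserve $q$ disjoint groups of $g$ indices and one spare index. The piece $I_i\cap K_j$ *owns* the $g$ slices of group $i$ on its axis; no slice has two owners. Permit the following cells, which are all distinct:

- For each $i$, the $g^k$ *heavy* cells whose indices all lie in group $i$.
- For each $j$ and each $t\leqslant g$, one *light* cell. It lies in the $t$-th slice owned by each piece of $K_j$, and has the spare index on the remaining axes.

Put $\theta_v=e^{-T\omega}$ if $v$ is owned by a piece of length $\omega$, and $\theta_v=1$ otherwise. Define $\chi$ by the product formula in (2.3). It equals $\mu e^{-Tp/q}$ on heavy cells and $\mu e^{-T}$ on light ones, and we choose $T>0$ so that $|\chi|=1$. Bound the owned slices above by $\chi(v)$, and the others by $k$. By (2.3), $x^*=\chi$ and $s^*=1$.

Let $J=pg\mu e^{-T}$ be the total on the light cells. From $\mu g^ke^{-Tp/q}\leqslant1$ we get $J\leqslant p\mu g(\mu g^k)^{-q/p}$. An owned slice contains exactly one light cell, and its heavy cells total $(1-J)/(qg)$. So it is feasible to put this amount in every light cell and nothing in the heavy ones. This gives $s_2\geqslant(1-J)p/q$. ∎

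**Proof of Theorem 4.3**

The number $R$ of Lemma 4.1 tends to $R_\infty=(\gamma+k)/(\gamma+1)$, which decreases with $\gamma$. It equals $k-1+1/L$ at $\gamma=\gamma_L$, and is $\leqslant k-1$ iff $(k-2)\gamma\geqslant1$. With $g=\lfloor(N-1)/q\rfloor$, Lemma 4.2 gives
$$\liminf 1/\rho_k\geqslant p/q\quad\text{whenever}\quad q<p\leqslant(k-1)q+1\ \text{ and }\ p/q<R_\infty .$$

In case 1 take $q=L+1$ and $p=(k-1)q+1$. The matching bound is the second one of Lemma 4.1, or Theorem 3.1 if $\gamma=0$. In case 2 every rational $p/q\in(1,R_\infty)$ qualifies, and the matching bound is the first one of Lemma 4.1. ∎

**Proof of Lemma 5.1**

Work in phases $\ell=0,1,\dots$. In phase $\ell$, as long as the current vector has an augmenting path of order $\ell$, remove as much flow along it as is possible without reversing the sign of any $z_e$ or $z(v)$. Each step deletes an arc or closes a slice, and creates no new arc or open slice. So the process ends, and at the start of phase $\ell$ there is no augmenting path of lower order. Let $F_\ell$ be the total amount removed in phase $\ell$.

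Integrality, part 2, and the second inequality of part 1 are immediate. The remaining flow decomposes into cycles, and paths from vertices with net outflow to vertices with net inflow. Only a path from a row to a column contributes positively to $\sum_ez_e$, and such a path would be augmenting. This gives the first inequality of part 1.

Now fix $\ell$. Arrange the slices in layers by their distance from the set of open rows at the start of phase $\ell$. Every path used in the phase is a shortest augmenting path, so it visits layers $0,1,\dots,2\ell+1$ in order. Let $\phi$ be the total flow removed in the phase, and $\phi(v)$ the amount of it through $v$. Let $\mathcal T_\ell$ consist of *all* paths from layer 0 to layer $2\ell+1$ in the support of $\phi$. These are augmenting paths of the original $z$, and the layers fix the position of each cell.

Suppose $\ell\geqslant1$ and $F_\ell>0$. Write $\tau=u_0v_0u_1\cdots u_\ell v_\ell$, with $f_i=u_iv_i$. Let $\pi_\tau$ be the product of $\phi$ over the arcs of $\tau$, divided by its product over the inner vertices. Then $\pi/F_\ell$ is the law of the Markov chain that follows $\phi$, so $\sum_\tau\pi_\tau=F_\ell$ and $\sum_{\tau\ni u}\pi_\tau=\phi(u)$. Hence
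$$\sum_\tau\frac{\pi_\tau}{\phi(u_i)}=N_i,$$
the number of rows of layer $2i$ that carry flow, and $\sum_iN_i\leqslant N$. Further, $\phi(f_i)\leqslant\phi(v_i)$ for $i<\ell$, and $\phi(f_\ell)\leqslant\phi(u_\ell)$, so
$$\pi_\tau\prod_{i=1}^{\ell-1}\phi(u_i)\leqslant\prod_{i=1}^\ell\phi(b_i)\leqslant\prod_{i=1}^\ell|z_{b_i}| .$$
By Hölder's inequality with $\ell$ factors, and then AM–GM,
$$F_\ell^{\,\ell}\leqslant\Big(\sum_\tau\pi_\tau\prod_{i=1}^{\ell-1}\phi(u_i)\Big)\prod_{i=1}^{\ell-1}N_i\leqslant D_\ell\sum_\tau\prod_{i=1}^\ell|z_{b_i}| .\qquad∎$$

**Proof of Theorem 5.2**

Apply Lemma 5.1 to $z=(x^\circ-x^*)/s^*$, and let $J$ be the total of $\chi$ over the forward cells. Open slices are not full, so $F_0=0$. On backward cells $|z_b|\leqslant\chi_b$. Along an augmenting path from $u$ to $v$ the products in (2.3) telescope:
$$\frac{\prod_i\chi_{f_i}/\mu_{f_i}}{\prod_i\chi_{b_i}/\mu_{b_i}}=\theta_u\theta_v\geqslant1 .$$
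A path is determined by its $f_i$, and in $\mathcal T_\ell$ these range over $\ell+1$ disjoint sets. So by AM–GM, $\sum_\tau\prod_i\chi_{f_i}\leqslant(J/(\ell+1))^{\ell+1}$. The lemma now yields
$$\frac{s_2}{s^*}-1\leqslant\sum_{\ell\geqslant1}F_\ell,\qquad\sum_\ell\ell F_\ell\leqslant1-J,\qquad F_\ell^{\,\ell}\leqslant\kappa_\ell\Big(\frac J{\ell+1}\Big)^{\ell+1}. \tag{A.4}$$

For uniformity it suffices to treat sequences of parameters with $N\to\infty$ along which every $\kappa_\ell$ converges in $[0,\infty]$. The root $\alpha_\ell$ increases continuously from $0$ to $1/\ell$ as $\kappa_\ell$ goes from $0$ to $\infty$. If all the limits are 0, then $\max_\ell\alpha_\ell\to0$, and (A.4) shows that $\rho_2\to1$.

Otherwise let $L$ be the first index with a positive limit. Since $\kappa_{L+1}/\kappa_L\to\infty$, we have $\alpha_{L+1}\to1/(L+1)$, and so
$$\max_\ell\alpha_\ell=\max\{\alpha_L,1/(L+1)\}+o(1).$$
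By (A.4), $F_\ell\to0$ for $\ell<L$, uniformly over the problems, and
$$\frac{s_2}{s^*}-1\leqslant F_L+\frac{1-J-LF_L}{L+1}+o(1)=\frac{1+F_L-J}{L+1}+o(1).$$
Now (A.4) bounds $F_L$ by a multiple of $J^{1+1/L}$ and also by $(1-J)/L$. Both bounds equal $\alpha_L$ at $J_0=1-L\alpha_L$. Using convexity on $[0,J_0]$ and monotonicity on $[J_0,1]$, we get $F_L-J\leqslant\max\{0,(L+1)\alpha_L-1\}$. This proves the upper bound on $1/\rho_2$.

For the lower bound fix $\ell\in\{L,L+1\}$. Take disjoint sets of rows $U_0,\dots,U_\ell$ and of columns $V_0,\dots,V_\ell$, where $U_i$ and $V_i$ have $g_i$ elements each. Here $g_0=g_\ell=1$, and $g_i=\lfloor(N-2)/(\ell-1)\rfloor$ otherwise. Let $\alpha$ solve (5.1) with $D_\ell$ replaced by $\prod_ig_i$; then $\alpha=\alpha_\ell+o(1)$. Permit

- a perfect matching between $U_i$ and $V_i$ for $0\leqslant i\leqslant\ell$, with prior $\mu_-$ and $\chi_e=(1-\ell\alpha)/((\ell+1)g_i)$;
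- all of $U_i\times V_{i-1}$ for $1\leqslant i\leqslant\ell$, with prior $\mu_+$ and $\chi_e=\alpha/(g_ig_{i-1})$.

Then $|\chi|=1$. Restrict the margins of $U_0$ and $V_\ell$ to $[0,2]$, and fix all others at $\chi(v)$. Starting from $\theta=1$ on $U_0$, the product formula in (2.3) determines a constant $\theta$ on each of $V_0,U_1,V_1,\dots$ in turn. The equation for $\alpha$ says precisely that $\theta=1$ on $V_\ell$. So $x^*=\chi$. Emptying the blocks $U_i\times V_{i-1}$ and adding $\alpha/g_i$ to each cell of the $i$-th matching is feasible, and gives $s_2\geqslant1+\alpha$. ∎

**Proof of Proposition 6.2**

With upper bounds only, $\lfloor cx\rfloor\in c\,\mathcal C$ for every $x\in\mathcal C$. Hence $n^\circ/c\to s_2$. The set $c\,\mathcal C$ has polynomially many count vectors, and by Stirling's formula $\ln\#_\mu\nu=cG(\nu/c\|\mu)+O(\ln c)$ uniformly over them. Since $G$ is continuous and $x^*$ is its only maximizer, the vectors with $\nu/c$ outside any fixed neighborhood of $x^*$ together have exponentially fewer realizations than $\lfloor cx^*\rfloor$. So $\bar n/c\to s^*$.

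Now apply this to the problems of Lemma 4.2, with $g=\lfloor(N-1)/q\rfloor\to\infty$. For parts 1 and 2 of Theorem 6.1 take $q=2$, $p=2k-1$ and $\mu$ fixed. For the fraction in part 3 take $q=L+1$, $p=L+2$ and $\mu=(L+2)^{2L}N^{L-1}$. For the exponent take $q=L$, $p=L+1$ and any $\mu=O(N^\gamma)$ with $\gamma<L-1$. ∎

# Appendix B Proof of Theorem 6.1

Fix $\nu^\circ\in\mathcal V$ with sum $n^\circ$. For $\nu\in\mathcal V$ write $n=|\nu|$, choose a comparison graph with $\nu^\circ$, and let $w$ and $t_h$ be as in §4. Brackets $\langle\cdot\rangle$ denote the average over $\mathcal V$ with weights $\#_\mu\nu$. The symbol $\sum'$ denotes a sum over the cells with $1\leqslant\nu_e\leqslant\nu^\circ_e$, so that $\sum'\nu_e\leqslant w\leqslant n$.

Each modification of $\nu$ below leaves every margin between $\nu(v)$ and $\nu^\circ(v)$. It therefore produces a vector $\nu'\in\mathcal V$, whose quantities we denote $n'$ and $w'$.

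## B.1 Adding balls to one cell

Let $c_e$ be the positive part of the smallest of $\nu^\circ_e-\nu_e$ and the numbers $\nu^\circ(v)-\nu(v)$, $v\in e$. An isolated new ball is unpaired at all its slices, so $t_0\leqslant\sum_ec_e$.

For $1\leqslant i\leqslant c_e$, add $i$ balls to $e$. Then $1\leqslant\nu'_e\leqslant\nu^\circ_e$, and by (2.1)
$$\#_\mu\nu=\#_\mu\nu'\;\mu_e^{-i}\,\frac{(\nu'_e)_i}{(n')_i}.$$
The triple $(\nu',e,i)$ determines $\nu$. Also $\sum_{i=1}^a(a)_i/(n)_i=a/(n-a+1)$. [Both sides are the mean length of the initial run of marked balls in a random ordering of $n$ balls, $a$ of them marked.] Summing over $\nu,e,i$ and using $\mu_e^{-i}\leqslant1/\mu_-$,
$$\Big\langle\sum_ec_e\Big\rangle\leqslant\frac1{\mu_-}\Big\langle{\sum}'\frac{\nu_e}{n-\nu_e+1}\Big\rangle\leqslant\frac{\langle w\rangle}{\mu_-}. \tag{B.1}$$

## B.2 Replacing one ball by $k$

For each cell $b$ that holds the old ball of some tight component with $h=1$, choose one such component. Then $t_1\leqslant\sum_b\nu_b$, the sum being over these cells. Let $f_a$ be the cell of the new ball paired with the old one on axis $a$, and replace the old ball by the $k$ new ones. By (2.1),
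$$\nu_b\,\#_\mu\nu\leqslant\kappa\,\#_\mu\nu'\,\frac{M}{(n')_{k-1}},$$
where $M$ is the number of ways to pick distinct balls of $\nu'$ from $f_1,\dots,f_k$, in this order.

The $a$-th index of $b$ is that of $f_a$. So $\nu'$ and $(f_1,\dots,f_k)$ determine $b$ and $\nu$. Since $\nu'_{f_a}\leqslant\nu^\circ_{f_a}$, the sum of $M$ over the possible tuples is at most $(w')_k\leqslant w'(n')_{k-1}$. When $k=2$ we also have $f_1\neq f_2$, for otherwise both would equal $b$. Therefore
$$\langle t_1\rangle\leqslant\kappa\langle w\rangle,\qquad\text{and for }k=2,\quad\langle t_1\rangle\leqslant\kappa\Big\langle{\sum}'\frac{\nu_e(n-\nu_e)}n\Big\rangle. \tag{B.2}$$

## B.3 Parts 1 and 2

In both parts $\kappa\leqslant1$. Since $2\sum_ht_h\leqslant2t_0+t_1+\sum_hht_h$, (4.1) gives
$$2n^\circ-(2k-1)n\leqslant2t_0+t_1-(2k-3)w. \tag{B.3}$$
If $k\geqslant3$, the average of the right side is $\leqslant0$ by (B.1) and (B.2). If $k=2$, we obtain
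$$2n^\circ-3\bar n\leqslant\Big\langle{\sum}'\nu_e\Big(\frac2{\mu_-(n-\nu_e+1)}-\frac{\nu_e}n\Big)\Big\rangle. \tag{B.4}$$
Since $\nu_e(n-\nu_e+1)\geqslant n$, every term is $\leqslant0$ when $\mu_-\geqslant2$. This proves part 1.

Now let $\mu=1$. For $1\leqslant\nu_e\leqslant n-1$ we have $(\nu_e+1)(n-\nu_e+1)\geqslant2n$, so the factor multiplying $\nu_e$ in (B.4) is $\leqslant1/n$. The sum is thus $\leqslant1$, unless all the balls lie in one cell, in which case it is $\leqslant1+(n-1)$.

A vector with all of its $n\geqslant2$ balls in one cell has a single realization. Moving one ball to another cell is feasible under the hypotheses of part 2, and gives a vector with $n$ realizations. Choose one such move for each of these vectors. If $n\geqslant3$ the result determines the original vector, and if $n=2$ it arises from at most two. So the extra terms $n-1$ total at most $\sum_{\mathcal V}\#_\mu\nu$, and $2n^\circ-3\bar n\leqslant2$.

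## B.4 Part 3

Apply Lemma 5.1 to $z=\nu^\circ-\nu$. Its part 1 gives
$$(L+1)n^\circ-(L+2)n\leqslant\sum_{\ell=0}^L(L+1-\ell)F_\ell-w. \tag{B.5}$$
Put $\varepsilon=1/((L+1)(L+2))$. The coefficients $L+1-\ell$ sum to $1/(2\varepsilon)$, so it suffices to show that $\langle F_\ell\rangle\leqslant2\varepsilon\langle w\rangle$ for $0\leqslant\ell\leqslant L$.

The hypothesis implies that $1/\mu_-$ and $\kappa_1,\dots,\kappa_L$ are all $\leqslant(L+2)^{-2L}$. For $\ell=0$ the claim then follows from (B.1), because $F_0\leqslant\sum_ec_e$ by Lemma 5.1(2).

Let $\ell\geqslant1$ and $\tau\in\mathcal T_\ell$. Add a ball to each forward cell of $\tau$ and remove one from each backward cell. Then $n'=n+1$, $w'=w+\ell+1$, and by (2.1)
$$\#_\mu\nu\prod_{i=1}^\ell\nu_{b_i}\leqslant\frac{\mu_+^\ell}{\mu_-^{\ell+1}}\,\frac{\#_\mu\nu'}{n'}\prod_{i=0}^\ell\nu'_{f_i}.$$
The vector $\nu'$ and the $f_i$ determine $\tau$ and $\nu$. Since $\nu'_{f_i}\leqslant\nu^\circ_{f_i}$, the last products sum to at most $(w')^{\ell+1}$ for a given $\nu'$. Using $|z_b|\leqslant\nu_b$ in Lemma 5.1(3), we conclude that
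$$\Big\langle\frac{F_\ell^{\,\ell}}{(w+\ell+1)^{\ell-1}}\Big\rangle\leqslant\kappa_\ell\Big\langle\frac{w^2}n\Big\rangle\leqslant\kappa_\ell\langle w\rangle,$$
where $w^2/n$ is read as 0 if $n=0$.

If $F_\ell>\varepsilon w$, then $F_\ell\geqslant1$ by integrality, and so $w+\ell+1\leqslant(L+2)^2F_\ell$. Hence in every case
$$F_\ell\leqslant\varepsilon w+(L+2)^{2(\ell-1)}\frac{F_\ell^{\,\ell}}{(w+\ell+1)^{\ell-1}}.$$
Averaging, $\langle F_\ell\rangle\leqslant\big(\varepsilon+(L+2)^{-2}\big)\langle w\rangle\leqslant2\varepsilon\langle w\rangle$, as required. ∎
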